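\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newenvironment{claim}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\begin{document}
\title{Sanov's Theorem for Sources at every sample size, on a general alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound from both sides, at every sample size, the posterior probability of an arbitrary set of sources under a Dirichlet prior on a general alphabet. The governing quantity is obtained by maximizing the likelihood over sources carried by the data and by a Poisson sample of new letters, and then averaging over that sample. For convex sets defined by finitely many bounded moments the resulting formula is exact up to a power of $n$, while the $L$-divergence formula can be wrong by a factor $\exp(n^b)$ for any $b<1$. The bounds also determine the form of the theorem on non-compact Polish alphabets, and they yield a Conditional Limit Theorem which does not require an $L$-projection to exist.
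\end{abstract}
\maketitle

\section{Introduction}

Sanov's Theorem for Sources ($L$ST) of Grendar \cite{G} says that on a finite alphabet the posterior probability of a set of sources decays at the rate given by its $L$-projection. On a large alphabet the $L$-projection may put mass on letters that were never observed. The posterior has to pay for finding such letters, and the $L$-divergence ignores this price. The price can be any power of $n$ below the first, and it can be the leading term. For Dirichlet priors we prove a finite-sample form of $L$ST which accounts for it. The alphabet, the data and the set of sources are arbitrary, and the set may be described by infinitely many, possibly unbounded, functions.

Section 2 fixes notation and Section 3 recalls the known theorems. The main theorem is proved in Section 4.1. The rest of Section 4 applies it to moment constraints, to Polish alphabets and to conditioning. Section 5 interprets it as a criterion for choosing among sets of sources. Credits, sharpness and limitations are collected in the EndNotes.

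\section{Terminology and notation}

The alphabet $\X$ is a standard Borel space. A source is a probability measure $Q$ on $\X$, and $Q(f)\triangleq\int f\,dQ$. A sequence $x_1,\dots,x_n$ has type $\nu^n\triangleq n^{-1}\sum_i\delta_{x_i}$. The information divergence is $I(\cdot\|\cdot)$. The $L$-divergence is $L(Q\|\nu^n)\triangleq\sum_x\nu^n(x)\log Q(\{x\})$, and $L(\Q\|\nu^n)$ is its supremum over $Q\in\Q$.

Fix a countable family $\F$ of Borel functions such that $\rho\triangleq1+\sup_{f\in\F}|f|$ is finite. Put $u(x)\triangleq(f(x))_{f\in\F}\in\ell^\infty(\F)$ and, for a signed measure $\mu$,
\[
\|\mu\|\triangleq\sup_{f\in\F}|\mu(f)|=\|\mu(u)\|.
\]
Three choices are of particular interest:

1) $\pm1$-valued functions which generate the total variation norm;

2) on a metric alphabet, a pointwise dense family of $1$-Lipschitz functions bounded by $1$, which gives the bounded Lipschitz norm;

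3) finitely many functions, which give moment constraints.

Let $\cP$ be the set of sources with $Q(\rho)<\infty$. For $\Q\subseteq\cP$, the set $\Q^\eta$ consists of the $Q\in\cP$ with $\|Q-Q'\|\le\eta$ for some $Q'\in\Q$. Sets of sources are assumed analytic (for instance Borel), so that all sets and functions below are universally measurable.

The \emph{rank of the data} $d=d(\eta)$ is the least dimension of a subspace $V\subseteq\ell^\infty(\F)$ containing vectors $v_i$ with $\|u(x_i)-v_i\|\le\eta$ for all $i\le n$. It is at most $|\F|$, and at most the number of distinct observed letters.

The prior is the Dirichlet process \cite{Fe} with a finite base measure $\alpha$ of mass $\theta>0$. We always assume $\alpha(\log\rho)<\infty$, which is the condition for the prior to be carried by $\cP$ \cite{FT}. If $\X$ is finite and $\alpha$ is the counting measure, this is the uniform prior on the simplex. When the range of $u$ is separable, $K$ denotes the closed convex hull of the support of $\alpha\circ u^{-1}$.

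The posterior $\pi_n$ is the Dirichlet process with base measure $\alpha+n\nu^n$. It has two standard representations. Let $(w_j,y_j)$ be the points of a Poisson process with intensity $w^{-1}e^{-w}dw\,\alpha(dy)$, and let $T\triangleq\sum_jw_j$. With standard exponential variables $E_i$, independent of each other and of the points,
\begin{equation}\label{rep1}
Q=N/N(\X),\qquad N\triangleq\sum_{i\le n}E_i\delta_{x_i}+\sum_jw_j\delta_{y_j},
\end{equation}
has law $\pi_n$. So does
\begin{equation}\label{rep2}
Q=\sum_{i\le n}p_i\delta_{x_i}+\frac{1-|p|}{T}\sum_jw_j\delta_{y_j},\qquad |p|\triangleq\sum_ip_i .
\end{equation}
Here $p$ is independent of the points and has density $\frac{\Gamma(n+\theta)}{\Gamma(\theta)}(1-|p|)^{\theta-1}$ on $\Sigma\triangleq\{p\in\R_+^n:|p|\le1\}$. In \eqref{rep2}, $T$ is independent of $Q$.

For a finite list $y=(y_1,\dots,y_k)$ of letters define
\[
R_n(\Q;y)\triangleq\sup\Big\{\prod_{i\le n}np_i:\ p_i,q_j\ge0,\ \sum_ip_i\delta_{x_i}+\sum_jq_j\delta_{y_j}\in\Q\Big\},
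\]
with $\sup\emptyset=0$. It lies in $[0,1]$ and does not decrease when letters are added. Let $\Q_y$ be the set of sources in $\Q$ carried by the data and by $y$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{RL}
\tfrac1n\log R_n(\Q;y)=L(\Q_y\|\nu^n)-L(\cP\|\nu^n)=-\inf_{Q\in\Q_y}I(\nu^n\|Q).
\end{equation}
Finally, $Y$ is a Poisson process on $\X$ with intensity $\alpha$, regarded as a list of $|Y|$ letters. Constants $c$ are positive and may change from line to line.

\section{Known theorems for sources}

In \cite{G} the alphabet has $m$ letters and the prior lives on sources with probabilities in $n^{-1}\mathbb Z$.

\begin{claim}{$L$ST (\cite{G}, uniform prior)}
If $\nu^n\to r$ and $\Q$ is open, then $n^{-1}$ times the log posterior probability of $\Q$ tends to $L(\Q\|r)-L(\cP\|r)$.
\end{claim}

The proof counts sources, at a cost of $m\log(n+1)$. The same paper treats non-uniform priors. It also deduces a Conditional Limit Theorem ($L$CoLT): given a convex closed set, the posterior concentrates at the $L$-projection. A large deviation principle on finite alphabets had been obtained by Ganesh and O'Connell \cite{GO1}, who then proved the following.

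\begin{claim}{Compact $L$ST (\cite{GO2})}
Let $\X$ be a compact metric space, let $\alpha$ have full support and let $\nu^n\to r$ weakly. Then $\pi_n$ satisfies the large deviation principle with speed $n$ and rate $I(r\|\cdot)$.
\end{claim}

They ask whether this extends to Polish alphabets. A version for dominated models on $\R$ is given in \cite{GJ}. All these limit theorems leave an error $o(n)$ in the exponent.

The closest finite-sample results concern a half-space defined by one bounded function. Belomestny et al.\ \cite{B} obtain two-sided Gaussian-type bounds when the base measure has finite support and large atoms at both extreme values of the function. Upper bounds on compact alphabets are in \cite{P}.

\section{Conditioning by rare sources on a general alphabet}

\subsection{Finite sample size}

\begin{claim}{Finite-sample $L$ST}
Let $n\ge1$, $0<\eta\le1/20$, $M\ge\max_i\rho(x_i)$ and $\eps\triangleq\eta/M$. Put
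\[
A\triangleq c\,(n/\eps)^{\theta+2}(25/\eps)^{d(\eta)},
\]
where $c\ge1$ depends only on $\theta$ and $\alpha(\log\rho)$. For every set $\Q$ of sources,
\begin{equation}\label{up}
\pi_n(\Q)\le A\;\E\Big[R_n(\Q^{5\eta};Y)\prod_{y\in Y}\log\frac{e^2|Y|\rho(y)}{\eps}\Big].
\end{equation}
If $\|Q\|\le M$ on $\Q$, which is automatic when $\rho\le M$, then also
\begin{equation}\label{low}
\pi_n(\Q^{40\eta})\ge A^{-1}\,\E\Big[R_n(\Q;Y)\prod_{y\in Y}\frac{\eps}{4\rho(y)}\Big].
\end{equation}
\end{claim}

\begin{proof}
Fix $V$ and $v_i$ as in the definition of $d$, and note that $\|v_i\|\le M$. Steps 1--3 prove \eqref{up} using \eqref{rep2}. Steps 4--6 prove \eqref{low} using \eqref{rep1}.

\emph{Step 1: two volume bounds.} Call $H\subseteq\R_+^n$ star-shaped if $tH\subseteq H$ for $0<t\le1$. For such $H$,
\begin{equation}\label{star}
\Pb(p\in H)\le(en)^\theta\,n!\,\vol H.
\end{equation}
Indeed, for $\theta\ge1$ the density of $p$ is at most $n!\prod_{i\le n}(1+(\theta-1)/i)\le n!\,(en)^\theta$. For $\theta<1$, the direction $p/|p|$ is uniform and independent of $|p|\sim\mathrm{Beta}(n,\theta)$. This law stochastically dominates $\mathrm{Beta}(n,1)$, so the probability is at most its value for $\theta=1$.

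For compact convex $H\subseteq\R^n_+$,
\begin{equation}\label{cvx}
n!\,\vol H\le\max_{p\in H}\prod_inp_i .
\end{equation}
If the maximum is zero, $H$ is a null set. Otherwise the first-order condition at a maximizer $\hat p$ places $H$ in the simplex $\{p\ge0:\sum_ip_i/\hat p_i\le n\}$, whose volume is $\prod_in\hat p_i/n!$.

\emph{Step 2: how many new letters matter.} Give the point $(w_j,y_j)$ the size $s_j\triangleq\rho(y_j)w_j$. The pairs $(s_j,y_j)$ have intensity $s^{-1}e^{-s/\rho(y)}ds\,\alpha(dy)$. The sizes are almost surely distinct and summable. Order them decreasingly, and let $\kappa\ge0$ be the least integer with $\sum_{j>\kappa}s_j\le\eps$. We claim that for every symmetric function $G\ge0$ of finite lists,
\begin{equation}\label{trunc}
\E\,G(y_1,\dots,y_\kappa)\le e^{1+3\theta}\,\E\Big[G(Y)\prod_{y\in Y}\log\frac{e^2|Y|\rho(y)}{\eps}\Big].
\end{equation}
Let $S(s)$ be the sum of the sizes smaller than $s$. Then $\E e^{S(s)/s}\le\exp(\theta\int_0^1(e^t-1)\,dt/t)\le e^{2\theta}$, and so $\Pb(s+S(s)>\eps)\le e^{1+2\theta-\eps/s}$.

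If $\kappa=k\ge1$, then $s_k+S(s_k)>\eps$. Apply the multivariate Mecke equation \cite[Theorem 4.4]{LP} to the $k$ largest points, and use $1/\min_js_j\ge k^{-1}\sum_j1/s_j$. This gives
\[
\E[G;\kappa=k]\le\frac{e^{1+2\theta}}{k!}\int G(y)\prod_{j\le k}\Big(\int_0^\infty e^{-s/\rho(y_j)-\eps/(ks)}\frac{ds}s\Big)\alpha^k(dy).
\]
Splitting the inner integral at $\eps/k$ and $\rho(y_j)$ bounds it by $2+\log(k\rho(y_j)/\eps)$. The term $k=0$ is at most $G(\emptyset)$. Summation over $k$ proves \eqref{trunc}.

\emph{Step 3: the upper bound.} By independence,
\[
\pi_n(\Q)=\Pb(Q\in\Q,\ T\ge1)/\Pb(T\ge1).
\]
On the event in the numerator, move to $x_1$ the mass of all new atoms of index $j>\kappa$. Since $\|u(y_j)-u(x_1)\|\le M\rho(y_j)$, the source moves by at most $M\eps=\eta$. Hence $p\in W(y_1,\dots,y_\kappa)$, where $W(y)$ is the set of $p\in\Sigma$ such that $\sum_ip_i\delta_{x_i}+\mu\in\Q^\eta$ for some measure $\mu\ge0$ carried by $x_1$ and $y$.

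Fix $y$. Cover the ball of radius $M$ in $V$ by at most $(3/\eps)^d$ closed balls of radius $\eta$. Their preimages under $D\mapsto\sum_iD_iv_i$ are compact convex cells which cover $\{D\in\Sigma:|D|=1\}$. For $D,D'$ in the same cell $Z$ we have $\|\sum_i(D_i-D'_i)u(x_i)\|\le4\eta$.

Let $\tau$ be the supremum of $|p|$ over $p\in W(y)$ with $p/|p|\in Z$; cells with no such $p$ are ignored. Replacing such a $p$ by $|p|D'$, with $D'\in Z$, and keeping $\mu$, gives a source in $\Q^{5\eta}$. Therefore $\prod_in\tau D_i'\le R_n(\Q^{5\eta};y)$ for all $D'\in Z$. Apply \eqref{star} and \eqref{cvx} to the convex hull of $0$ and $\tau Z$, and add over the cells:
\[
\Pb(p\in W(y))\le(en)^\theta(3/\eps)^dR_n(\Q^{5\eta};y).
\]
As $p$ is independent of the Poisson points, \eqref{up} follows from \eqref{trunc}.

\emph{Step 4: the weights of the data.} Fix a list $y$ of $k$ letters with $R_n(\Q;y)>0$. Choose $\hat Q=\sum_i\hat p_i\delta_{x_i}+\sum_j\hat q_j\delta_{y_j}\in\Q$ with $R\triangleq\prod_in\hat p_i\ge R_n(\Q;y)/2$. Let $U$ be uniform on the simplex $\{a\in\R_+^n:\sum_ia_i/(n\hat p_i)\le n+1\}$. Its centroid is $n\hat p$, and its volume is
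\[
(n+1)^nR/n!\ge Re^n/\sqrt{n+1}.
\]
The vector $\xi\triangleq\sum_i(U_i-n\hat p_i)(1,v_i)\in\R\times V$ is centred and has a log-concave law. With $B_V$ the unit ball of $V$, put
\[
B\triangleq[-\eps,\eps]\times n\eta B_V,\qquad B'\triangleq[-8n,8n]\times8nMB_V .
\]
Markov's inequality gives $\Pb(\xi\in B')\ge1/2$. Add to $\xi$ an independent uniform point of $B$. The sum is centred and has the density $z\mapsto\Pb(\xi\in z+B)/\vol B$. This density is log-concave by Pr\'ekopa's theorem, and its supremum is at least $1/(2\vol(B+B'))$.

Fradelizi's inequality \cite{Fr} states that a log-concave density on $\R^l$ is, at its barycentre, at least $e^{-l}$ times its supremum. Hence
\[
\Pb(\xi\in B)\ge\frac{e^{-d-1}\vol B}{2\vol(B+B')}\ge c\,\frac\eps n\Big(\frac\eps{25}\Big)^d .
\]
This bounds from below the volume of $\{a\in\R^n_+:\sum_i(a_i-n\hat p_i)(1,v_i)\in B\}$. On that set the density of $(E_i)$ is at least $e^{-n|\hat p|-1}$. So, with probability at least
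\begin{equation}\label{data}
c\,n^{-3/2}\eps(\eps/25)^d\,R\,e^{n\sum_j\hat q_j},
\end{equation}
we have
\begin{equation}\label{close1}
\Big|\sum_i(E_i-n\hat p_i)\Big|\le\eps,\qquad\Big\|\sum_i(E_i-n\hat p_i)u(x_i)\Big\|\le n\eta+\eta(2n+1)\le4n\eta .
\end{equation}

\emph{Step 5: the weights of the new letters.} Put $\sigma\triangleq\eps/((k+1)(\theta+1))$, and call a Poisson point large if its size exceeds $\sigma$. The other points are independent of the large ones, and their total size has mean at most $\theta\sigma$. Thus this total is at most $2\eps$ with probability at least $1/2$.

The expected number $\lambda$ of large points is at most $\theta(1+\log(1/\sigma))+\alpha(\log\rho)$. Therefore $e^{-\lambda}\ge c\,\eps^\theta(k+1)^{-\theta}\ge c\,\eps^\theta2^{-k}$. On the event that there are exactly $k$ large points, their law, in random order, is
\[
\frac{e^{-\lambda}}{k!}\prod_{j\le k}\frac{e^{-w_j}}{w_j}\,dw_j\,\alpha(dy_j),\qquad \rho(y_j)w_j>\sigma .
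\]
For fixed $y$, with $\hat Q$ as in Step 4, put $b_j\triangleq n\hat q_j+2\sigma/\rho(y_j)$. Restrict $w_j$ to the interval
\[
b_j\big(1-\eps/\rho(y_j)\big)<w_j\le b_j .
\]
Such points are large. The integral over these intervals is at least
\begin{equation}\label{new}
e^{-n\sum_j\hat q_j-1}\prod_{j\le k}\frac\eps{\rho(y_j)},
\end{equation}
and on them
\begin{equation}\label{close2}
\sum_{j\le k}\rho(y_j)|w_j-n\hat q_j|\le\eps\sum_jb_j+2k\sigma\le4n\eps .
\end{equation}

\emph{Step 6: the lower bound.} Suppose that \eqref{close1} and \eqref{close2} hold and that the remaining points have total size at most $2\eps$. Then $|N(\X)-n|\le7n\eps\le n/2$ and $\|N-n\hat Q\|\le10n\eta$. As $\|\hat Q\|\le M$,
\[
\|Q-\hat Q\|\le\frac{10n\eta+7n\eps M}{n/2}=34\eta .
\]
The factors $e^{\pm n\sum_j\hat q_j}$ in \eqref{data} and \eqref{new} cancel. The estimate holds for each $y$ separately, so no measurable choice of $\hat Q$ is needed. Integrating over $y$, we get for every $k\ge0$
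\[
\pi_n(\Q^{40\eta})\ge c\,n^{-3/2}\eps^{\theta+1}\Big(\frac\eps{25}\Big)^d\frac1{k!}\int R_n(\Q;y)\prod_{j\le k}\frac\eps{2\rho(y_j)}\,\alpha^k(dy).
\]
Multiplying by $2^{-k-1}$ and summing over $k$ gives \eqref{low}.
\end{proof}

On the logarithmic scale the two products can be removed. Put
\[
J_n(\Q)\triangleq\E R_n(\Q;Y)=\E\exp\big\{n\,[L(\Q_Y\|\nu^n)-L(\cP\|\nu^n)]\big\}.
\]

\begin{claim}{Logarithmic $L$ST}
Suppose that $\alpha(\rho^t)<\infty$ for all $t>0$, and let $0<\delta<1$. Under the assumptions of \eqref{up} and \eqref{low}, respectively,
\[
\pi_n(\Q)\le A_\delta\,J_n(\Q^{5\eta})^{1-\delta},\qquad J_n(\Q)\le A_\delta\,\pi_n(\Q^{40\eta})^{1-\delta}.
\]
Here $A_\delta\triangleq A\exp(c\,\eps^{-1/\delta})$, and $c$ depends only on $\delta$, $\alpha$ and $\rho$.
\end{claim}

\begin{proof}
Let $\Psi_+$ and $\Psi_-$ be the products in \eqref{up} and \eqref{low}. Since $R_n\le1$, H\"older's inequality gives
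\[
\E[R_n\Psi_+]\le(\E R_n)^{1-\delta}(\E\Psi_+^{1/\delta})^\delta,\qquad
\E R_n\le(\E[R_n\Psi_-])^{1-\delta}(\E\Psi_-^{-1/\delta})^\delta .
\]
The Laplace functional of $Y$ yields $\E\Psi_-^{-1/\delta}\le\exp\alpha\big((4\rho/\eps)^{1/\delta}\big)$. From $\log t\le c\,t^{\delta/2}$ and $k^k\le e^kk!$ we obtain
\[
\E\Psi_+^{1/\delta}\le\sum_k\frac{(c\,\eps^{-1/2})^k}{\sqrt{k!}}\le e^{c/\eps},
\]
the last step by the Cauchy--Schwarz inequality.
\end{proof}

For fixed $M$, $\eta$ and $\delta$ we have $\log A_\delta=O(1+d+\log n)$. Thus, up to small enlargements of the sets, $J_n$ determines the exponent of $\pi_n$ at \emph{every} speed faster than $d+\log n$. The set may depend on $n$ and on the data.

\subsection{Finitely many moments}

Here $\F$ has $s$ elements, and a moment set is a set of the form $\{Q:Q(u)\in C\}$ with $C\subseteq\R^s$. Put $\alpha_+\triangleq(1+\log\rho)\alpha$, $\alpha_-\triangleq\alpha/\rho$ and $J_n^\pm(\Q)\triangleq\int R_n(\Q;y)\,\alpha_\pm^s(dy)$.

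\begin{claim}{Moment $L$ST}
Let $\Q$ be a moment set.

\textup{(a)} Under the assumptions of \eqref{up} and \eqref{low}, respectively,
\[
\pi_n(\Q)\le(n/\eps)^cJ_n^+(\Q^{5\eta}),\qquad\pi_n(\Q^{40\eta})\ge(n/\eps)^{-c}J_n^-(\Q),
\]
where $c$ depends only on $s$, $\theta$ and $\alpha(\log\rho)$.

\textup{(b)} Let $u$ be bounded, and let $C$ be closed and convex with an interior point in $K$. Let $Y_1,\dots,Y_s$ be independent with law $\alpha/\theta$. There is a constant $c=c(\alpha,u,C)$ such that, for all $n\ge2$ and all sequences $x_1,\dots,x_n$,
\begin{equation}\label{poly}
n^{-c}\le\frac{\pi_n(\Q)}{\E R_n(\Q;Y_1,\dots,Y_s)}\le n^c .
\end{equation}
\end{claim}

\begin{proof}
We first show that for a moment set and $k\ge s$,
\begin{equation}\label{car}
R_n(\Q;y_1,\dots,y_k)=\max_{|S|=s}R_n\big(\Q;(y_j)_{j\in S}\big).
\end{equation}
Take a source in $\Q$ with weights $p_i>0$ and $q_j$, and with moment vector $z$. If more than $s$ of the $q_j$ are positive, there is a nonzero vector $(a_j)$ supported on their indices with $\sum_ja_j(u(y_j)-z)=0$. We may assume $\sum_ja_j\ge0$. Replace $q$ by $q-ta$, with $t$ as large as nonnegativity allows. One weight vanishes, the total mass does not increase, and $u-z$ still integrates to zero. Renormalizing gives a source in $\Q$ with no smaller $p_i$. Repetition proves \eqref{car}.

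(a) We have $d\le s$, and the lower bound is the term $|Y|=s$ of \eqref{low}. For the upper bound, \eqref{car} and monotonicity in the list give $\int R_n(\Q^{5\eta};y)\,\alpha_+^k(dy)\le c^{k+1}J_n^+(\Q^{5\eta})$ for every $k$. Also $\log(e^2k\rho/\eps)\le(1+\log\rho)\log(e^2k/\eps)$, and
\[
\sum_{k\ge1}\frac{c^k\log^k(e^2k/\eps)}{k!}\le\sum_{k\ge1}\frac{(2c)^k\big(\log^k(e^2k)+\log^k(1/\eps)\big)}{k!}\le\eps^{-c'} .
\]
Insert these estimates in \eqref{up}.

(b) Write $\bar J(\cdot)\triangleq\E R_n(\cdot\,;Y_1,\dots,Y_s)$, which is comparable to $J_n^\pm$ because $\rho$ is bounded. Some finite convex combination of support points of $\alpha\circ u^{-1}$ is interior to $C$. Hence there are $l$, $\gamma\in(0,1]$ and a set of lists $y'\in\X^l$ of positive $\alpha^l$-measure with the following property: each $y'$ carries a source $Q_0$ such that $C$ contains the closed $\gamma$-ball about $Q_0(u)$. Mixing $Q_0$ with a small multiple of $\nu^n$ and using \eqref{car} shows that $\bar J(\Q)>0$.

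Take $\eta=\gamma/(45n)$. Let $\Q'$ consist of the $Q$ for which $C$ contains the closed $40\eta$-ball about $Q(u)$. If $Q\in\Q^{5\eta}$, convexity gives $(1-\frac1n)Q+\frac1nQ_0\in\Q'$. So $R_n(\Q';y,y')\ge\frac14R_n(\Q^{5\eta};y)$. Integrating and using \eqref{car},
\[
\bar J(\Q')\le\bar J(\Q)\le\bar J(\Q^{5\eta})\le c\,\bar J(\Q').
\]
Since $(\Q')^{40\eta}\subseteq\Q$, part (a) gives \eqref{poly}.
\end{proof}

\noindent\textbf{Example.} Let $\X\subseteq\R$, $u(x)=x$ and $\Q=\{Q:Q(u)\ge a\}$, and let the data lie in $[0,b]$ with $b<a$. For one new letter $y>a$ the constraint reads $\sum_ip_i(y-x_i)\le y-a$. Hence
\[
R_n(\Q;y)=\prod_i\frac{y-a}{y-x_i},
\]
which increases in $y$. For $y\le a$ it is zero.

(i) Let $\X=[0,1]$, $a<1$ and $\alpha([1-t,1])=\exp(-t^{-\gamma})$ with $\gamma>0$. Put $\beta_n\triangleq(1-a)^{-1}-\nu^n\big((1-u)^{-1}\big)$, which is bounded away from $0$ and $\infty$. Then
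\[
\log R_n(\Q;1-t)=\log R_n(\Q;1)-n\beta_nt\,(1+O(t)).
\]
By \eqref{poly} and Laplace's method, which here amounts to minimizing $n\beta_nt+t^{-\gamma}$,
\[
\log\pi_n(\Q)=n\,[L(\Q\|\nu^n)-L(\cP\|\nu^n)]-(\gamma+1+o(1))\,(n\beta_n/\gamma)^{\gamma/(\gamma+1)} .
\]
So even on a compact alphabet the $L$-divergence formula can be off by any power of $n$ below the first.

(ii) Let $\X=\R$ and let $\alpha$ be standard normal. Now $L(\Q\|\nu^n)=L(\cP\|\nu^n)$, so the $L$-divergence rate is zero. For large $y$,
\[
\log R_n(\Q;y)=-n\,(a-\nu^n(u))/y+O(n/y^2).
\]
Use part (a) with $\eta=1/n$, applying the lower bound to $\{Q(u)=a+40\eta\}$. Minimizing $n(a-\nu^n(u))/y+y^2/2$ gives
\[
\log\pi_n(\Q)=-(\tfrac32+o(1))\,\big(n\,(a-\nu^n(u))\big)^{2/3}.
\]

\subsection{Polish alphabet}

Here $\X$ is a complete separable metric space and $\|\cdot\|$ is the bounded Lipschitz norm, which metrizes weak convergence. The next theorem answers the question of \cite{GO2}. The large deviation principle does not survive as stated, but it does when closures are replaced by shrinking neighbourhoods.

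\begin{claim}{Polish $L$ST}
Let $\alpha$ have full support and let $\nu^n\to r$ weakly.

\textup{(a)} For every Borel set $\Q$,
\begin{align*}
\liminf_n\tfrac1n\log\pi_n(\Q)&\ge-\inf_{Q\in\operatorname{int}\Q}I(r\|Q),\\
\limsup_n\tfrac1n\log\pi_n(\Q)&\le-\lim_{\eta\downarrow0}\inf_{Q\in\Q^\eta}I(r\|Q).
\end{align*}

\textup{(b)} If $\X$ is not compact and $r$ has no atoms, there is a closed set $\Q$, not depending on the data, with $\inf_\Q I(r\|\cdot)\ge\log4$ and $\limsup_n\frac1n\log\pi_n(\Q)\ge-\log2$.
\end{claim}

\begin{proof}
(a) By tightness, for each $\gamma>0$ all but $\gamma n$ of the data lie in a fixed compact set. Hence $d(\eta)=o(n)$ and $\log A_\delta=o(n)$, with $M=2$. By the Logarithmic $L$ST it is enough to prove the two bounds for $J_n$.

Let $\omega_n\to0$ be the Wasserstein distance between $\nu^n$ and $r$ for the metric truncated at $2$. Let $(\mu,\mu')$ be $(\nu^n,r)$ or $(r,\nu^n)$, and let $k$ be the kernel of an optimal coupling, so that $\mu k=\mu'$. Fix $b>1$. Given $Q$, let $h$ be the density of its $\mu$-continuous part, and put
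\[
Q_1\triangleq\min(h,b)\,\mu,\qquad Q'\triangleq Q_1k+(Q-Q_1).
\]
Then $\|Q'-Q\|\le b\,\omega_n$. By the data processing inequality and $\log^+t\le t$,
\begin{equation}\label{dp}
I(\mu'\|Q')\le I(\mu'\|Q_1k)\le-\mu(\log\min(h,b))\le I(\mu\|Q)+1/b .
\end{equation}
Take $\mu=\nu^n$. By \eqref{RL} and \eqref{dp}, $\frac1n\log J_n(\Q)\le1/b-\inf_{\Q^{b\omega_n}}I(r\|\cdot)$. This gives the upper bound.

Take $\mu=r$ and $I(r\|Q)<\infty$. Now $Q_1k$ is carried by the data, and $Q-Q_1$ does not depend on $n$. Approximate $Q-Q_1$ within $\eta$ by a finitely supported measure of the same mass. With a fixed positive probability, $Y$ has a point within $\eta$ of each atom of this measure. Move the atoms to those points. For large $n$, \eqref{RL} and \eqref{dp} then give
\[
J_n(\{Q\}^{3\eta})\ge c\exp\{-n(I(r\|Q)+1/b)\}.
\]
This gives the lower bound.

(b) Choose a sequence $z_k$ with no convergent subsequence, and let $B_k$ be the closed ball of radius $1/k$ about $z_k$. A compact set meets only finitely many $B_k$. After discarding finitely many indices, $r(B_k)\le1/2$.

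Under \eqref{rep2}, the new mass in $B_k$, the mass $|p|$ and the remaining new mass have the Dirichlet law with parameters $\alpha(B_k)$, $n$, $\theta-\alpha(B_k)$. The probability that the first lies in $[1/4,1/3]$ and the third is at most $1/64$ is at least $c_k(0.65)^n$. Choose $n_k\uparrow\infty$ with $c_k(0.65)^{n_k}\ge2^{-n_k}$. Let $\Q_k$ consist of the $Q$ such that $Q(B_k)\ge1/4$ and $Q(B_k\cup S)\ge63/64$ for some set $S$ of at most $n_k$ letters. Put $\Q\triangleq\bigcup_k\Q_k$.

Then $\pi_{n_k}(\Q)\ge2^{-n_k}$. The complement of $B_k\cup S$ has $r$-mass at least $1/2$ and $Q$-mass at most $1/64$. So $I(r\|Q)\ge\frac12\log64-\log2=\log4$ on $\Q$.

It remains to see that $\Q$ is closed. A convergent sequence in $\Q$ is tight, so it has a subsequence in a single $\Q_k$. Along a further subsequence, each of the points of $S$ either converges or leaves every compact set. Points of the second kind carry vanishing mass, by tightness. The portmanteau theorem, applied to $B_k$ and to closed neighbourhoods of the union of $B_k$ with the limit points, puts the limit in $\Q_k$.
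\end{proof}

On a compact alphabet, the upper bound in (a) equals minus the infimum over the closure of $\Q$. So (a) contains the Compact $L$ST.

\subsection{Conditional limit}

Assume that the closed linear span $\mathcal E$ of $u(\X)$ is separable, and that either $\rho$ is bounded or $\F$ is finite. Let the $x_i$ be independent with law $r$, where $r(\log\rho)<\infty$ and $r(u\in K)=1$.

Let $C\subseteq\mathcal E$ be closed and convex, with an interior point $z_0\in K$, and let $\Q\triangleq\{Q:Q(u)\in C\}$. Let $\Phi$ be the set of continuous affine functions on $\mathcal E$ that are nonnegative on $K$ and at most $1$ on $C$. We abbreviate $\varphi\circ u$ to $\varphi$ under integrals.

\begin{claim}{General alphabet $L$CoLT}
The functional $r(\log\varphi)$ attains its maximum $\ell$ over $\Phi$ at some $\hat\varphi$. The measure $\hat q\triangleq r/\hat\varphi(u)$ has mass at most one, and
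\[
\ell=\inf\{I(r\|Q):Q\in\Q,\ Q(u\in K)=1\}.
\]
Almost surely $\frac1n\log\pi_n(\Q)\to-\ell$. For each bounded Borel function $g$ and each $\gamma>0$, almost surely
\begin{equation}\label{colt}
\limsup_n\tfrac1n\log\pi_n\big(|Q(g\hat\varphi)-r(g)|>\gamma\ \big|\ \Q\big)<0 .
\end{equation}
\end{claim}

\begin{proof}
If $C$ contains the $t$-ball about $z_0$, every $\varphi\in\Phi$ has $0\le\varphi(z_0)\le1$ and linear part of norm at most $1/t$. So $\Phi$ is sequentially compact under pointwise convergence, and $\varphi(u)\le c\rho$. Fatou's lemma gives a maximizer. As $1\in\Phi$, we have $\ell\ge0$, and $\log\hat\varphi(u)$ is $r$-integrable. Comparing $\hat\varphi$ with $(1-t)\hat\varphi+t\varphi$ as $t\downarrow0$, Fatou's lemma also gives
\begin{equation}\label{foc}
r(\varphi/\hat\varphi)\le1,\qquad\varphi\in\Phi .
\end{equation}
In particular $\hat q(\X)\le1$.

For $0<\delta<1$ put
\[
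h\triangleq(1-\delta)\min\{1/\hat\varphi(u),\,1/(\delta\rho)\},\qquad t\triangleq1-r(h)\ge\delta .
\]
We claim that $r(hu)+tK$ meets the interior of $C$. Otherwise there are a nonzero continuous linear functional $b$ and a number $\tau$ such that $b\le\tau$ on $C$ and $b\ge\tau$ on $r(hu)+tK$. Then $b_0\triangleq\inf_Kb$ is finite, and $b_0\le b(z_0)<\tau$. So $\varphi\triangleq(b-b_0)/(\tau-b_0)$ belongs to $\Phi$, and
\[
r(h\varphi)=\frac{b(r(hu))-b_0(1-t)}{\tau-b_0}\ge1 .
\]
But \eqref{foc} gives $r(h\varphi)\le1-\delta$, a contradiction.

Hence $z^*\triangleq r(hu)+t\sum_{j\le k}\lambda_jz_j$ is interior to $C$ for some convex combination of support points $z_j$ of $\alpha\circ u^{-1}$. Choose $\eta\le1/20$ such that $C$ contains the $42\eta$-ball about $z^*$. If $\|u(y_j)-z_j\|\le\eta$ for all $j$, consider the weights $p_i=h(x_i)/n$ and $q_j=\lambda_j(1-\nu^n(h))$. By the strong law in $\mathcal E$, for large $n$ they define a source whose moment lies within $2\eta$ of $z^*$.

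Apply \eqref{low} to the set of sources with $\|Q(u)-z^*\|\le2\eta$, keeping only these lists $y$. We have $\log A=o(n)$. Indeed, either $M$ is fixed and $d=o(n)$ by tightness, or $d$ is bounded and we may take $\log M=o(n)$. Thus $\liminf\frac1n\log\pi_n(\Q)\ge r(\log h)$. As $\delta\downarrow0$, the right side tends to $-\ell$ by monotone convergence.

The sources $hr+t\sum_j\lambda_j\delta_{y_j}$, with $u(y_j)\in K$, show that the infimum of $I(r\|Q)$ in the statement is at most $\ell$. Conversely, every competing $Q$ has $Q(\hat\varphi)\le1$, so Jensen's inequality gives $I(r\|Q)\ge\ell$.

For the upper bounds use \eqref{rep2}, and put $U_i\triangleq p_i\hat\varphi(u(x_i))$. On $\Q$, the sum of $|U|$ and the nonnegative contribution of the new atoms to $Q(\hat\varphi)$ is at most $1$. By \eqref{star} and the strong law, for star-shaped $H\subseteq\Sigma$,
\[
\Pb(U\in H)\le e^{-n\ell+o(n)}\,n!\,\vol H .
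\]
The choice $H=\Sigma$ completes the proof that $\frac1n\log\pi_n(\Q)\to-\ell$. Next take
\[
H=\Big\{U\in\Sigma:\ |U|\le1-\delta\ \text{ or }\ \Big|\sum_iU_i(g(x_i)-r(g))\Big|>\delta|U|\Big\}.
\]
Then
\[
n!\,\vol H\le(1-\delta)^n+\Pb\Big(\Big|\sum_iE_i(g(x_i)-r(g))\Big|>\delta\sum_iE_i\Big).
\]
This is exponentially small by Chernoff's bound, because $\nu^n(g)\to r(g)$. On $\Q$, if $U\notin H$, then $|Q(g\hat\varphi)-r(g)|\le\delta(1+2\sup|g|)$. This proves \eqref{colt}.
\end{proof}

The density $1/\hat\varphi(u)$ is the reciprocal of an affine function of $u$, as in the $\varLambda$-family of \cite{G}. By \eqref{colt}, conditionally on $\Q$, $Q(B)\to\hat q(B)$ in probability for every Borel set $B$ on which $\hat\varphi(u)$ is bounded away from zero. If $\hat q(\X)=1$, this extends to all Borel sets, whether or not $\hat q$ lies in $\Q$. If $\hat q(\X)<1$, the missing mass is eventually found in $\{\hat\varphi(u)<\delta\}$, for each $\delta>0$.

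\section{Application to the choice of a criterion}

1. Suppose that one of several convex moment sets has to be selected after seeing the data. Two criteria suggest themselves. One is the empirical likelihood ratio $R_n(\Q;\emptyset)$ of Owen \cite{O}, which allows no new letters. The other is the $L$-divergence, which allows all of them free of charge. In the Example the first is zero for every $n$, while the second overstates the posterior probability by more than any power of $n$. By \eqref{poly}, the criterion $\E R_n(\Q;Y_1,\dots,Y_s)$ reproduces the posterior odds up to a power of $n$, for all data.

2. The number $s$ of new letters cannot be lowered. Let $\X$ be the union of the unit coordinate segments of $\R^s$. Let $\alpha$ be the length measure, $u$ the identity and $C=[1/(2s),\infty)^s$, and let all the data equal $0$. Then $\pi_n(\Q)>0$, but $R_n(\Q;y)=0$ for every list of fewer than $s$ letters.

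\section{EndNotes}

1) The Finite-sample $L$ST combines several existing ideas. Truncating a Dirichlet process after a Poisson number of atoms is due to Muliere and Tardella \cite{MT}; Step 2 is a weighted variant. Riou and Honda \cite{RH} bound Dirichlet half-space probabilities with one extra atom at the known end of the support. Pseudo-observations were added to empirical likelihood in \cite{CVA}, and the role of unobserved letters under convex constraints is analysed in \cite{GS}. Identity \eqref{car} is Carath\'eodory's argument. Upper bounds with shrinking neighbourhoods, as in Section 4.3, follow Borovkov and Mogulskii \cite{BM}.

2) Section 4.4 is modelled on Csisz\'ar's theorem for types \cite{C}. Generalized reverse projections and the associated duality are known; see \cite{CM}, \cite{HT} and \cite{LRR}. What is added here is their identification as limits of the conditioned posterior.

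3) The rank term in $A$ is necessary. Take the total variation norm, an atomless $\alpha$ of mass one and $n$ distinct observations, so that $d\le n$. For $\Q=\{\nu^n\}$ we have $R_n=1$. Comparison with the volume of an $\ell^1$-ball gives $\pi_n(\Q^{40\eta})\le(80\eta)^n$.

4) A power of $n$ is necessary in \eqref{poly}: on two letters, a beta tail already carries the factor $n^{-1/2}$. We have not optimized the exponent $c$. In the special case which they cover, the bounds of \cite{B} are more precise than \eqref{poly}.

5) All the theorems remain valid, with other constants, for a prior whose density with respect to a Dirichlet process lies between two positive constants. The reason is that the two posteriors are then comparable. On a finite alphabet this includes the continuous counterpart of the uniform prior of \cite{G}. We make no claim for arbitrary priors.

\end{document}
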